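# Worst-Case Limits on Improving the Fast Certificate for Power System Small-Signal Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gholami and Sun proved that an equilibrium point of the lossy swing equations with positive coupling weights is stable if each generator has damping $D_i\ge\sqrt{2M_iL_{ii}}$. We ask how much total damping could be saved by any other method, including exact eigenvalue analysis combined with optimal allocation. In the worst case, nothing can be saved. For every $\varepsilon>0$ we construct a network, with $R/X$ ratios and angle differences at most $\varepsilon$, on which every stabilizing allocation uses at least $1/(1+\varepsilon)$ of the certified total. These networks are large and have widely separated time scales, and we show that such a separation is unavoidable. For networks made of plants of $k$ identical units, the worst-case fraction tends instead to exactly $2\sqrt2/\pi\approx0.9003$ as $k\to\infty$. This value is approached by a local rule that damps identical units unequally.

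## I. Introduction

Damping is a costly resource in power grids. The sum of the damping coefficients is the power that the units must deliver per unit of frequency deviation, and it has to be backed by reserves. Since inverter-based resources make these coefficients adjustable, a stability certificate also acts as a rule for distributing this resource.

Building on an idea of Skar [3], Gholami and Sun [1], [2] gave such a rule for lossy swing equations. An equilibrium point (EP) with positive coupling weights is stable if

$$L_{ii}\le \frac{D_i^2}{2M_i}\qquad\text{for every generator } i, \tag{C}$$

where $M_i$ is the inertia, $D_i$ is the damping, and $L$ is the Jacobian of the power flows. The rule appears conservative. It ignores the size of the losses, although any positive damping suffices without losses [2]. It also does not let one generator compensate for another. This raises two questions:

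1. Can a better certificate always save a fixed fraction of the damping prescribed by (C), at least when losses and angle differences are small?
2. Which structural assumptions guarantee a saving, and how large is it?

Some related facts are known. On a long one-way ring of identical units with *equal* damping, (C) is asymptotically necessary. This is the classical threshold of the optimal velocity traffic model [4]; see also [5]. That example does not settle the first question, because its coupling is far from symmetric and unequal damping does better on it. Hayat, Piccoli, and Xiang [6] show that stable units can compensate for unstable ones on a ring, and they describe long rings with fixed populations through a product of gains. Molnar, Nishikawa, and Motter [7] show that unequal damping can improve the decay rate of power grids; see also [8]. Recent work also develops cluster-based certificates [9] and systematic searches for decentralized ones [10]. To our knowledge, no earlier result bounds the saving over (C) for all allocations at once.

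This paper makes two main contributions.

- We prove a worst-case converse to (C). On suitable networks with arbitrarily small $R/X$ ratios and angle differences, the total shortfall from (C) in any stabilizing allocation is an arbitrarily small fraction of the damping used. We also show that a fixed saving is available whenever the ratios $M_i/L_{ii}$ have bounded spread.
- For networks made of plants with many identical units, we determine the exact worst-case saving. It tends to $1-2\sqrt2/\pi$, or about 10%, as the plants grow.

Section II introduces the model, and Section III gives two lemmas on limits of networks. Section IV states the results, Section V gives examples, and Section VI concludes. The main proofs are in the appendices.

## II. Background

### A. Notations

We write $\mathbb C_+$ for the open right half plane, $\mathrm j=\sqrt{-1}$, and $x_+=\max(x,0)$. A diagonal matrix is identified with the vector of its diagonal entries, so that $\|D\|_1=\sum_i|D_i|$.

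### B. Multi-Machine Swing Equations

We consider

$$M_i\ddot\delta_i+D_i\dot\delta_i=P_{m_i}-\sum_{j=1}^nV_iV_jY_{ij}\cos(\theta_{ij}-\delta_i+\delta_j),$$

where $M_i>0$ and the admittance matrix $(Y_{ij}\angle\theta_{ij})$ is symmetric. The factor $1/\omega_s$ of [1] is absorbed into $M_i$ and $D_i$, as in [2], and (C) is meant in these units.

At an EP $\delta^*$, define the arc weights

$$w_{ij}=V_iV_jY_{ij}\sin(\theta_{ij}-\delta_i^*+\delta_j^*),\qquad i\ne j.$$

Their Laplacian $L$ has entries $L_{ij}=-w_{ij}$ and $L_{ii}=\sum_{j\ne i}w_{ij}$. A *network* consists of all these data except the damping. As in [1], we always assume that the grid is connected and that both weights of every line are positive. Angles are taken modulo $2\pi$.

Our constructions use unit voltages and series lines. A line with $R/X=\tan\alpha$ has $\theta_{ij}=\pi/2+\alpha$, so

$$w_{ij}=Y_{ij}\cos(\alpha-\delta_i^*+\delta_j^*). \tag{1}$$

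We prescribe $\delta^*$ and choose $P_m$ to make it an EP. Shunt loads, which do not affect $L$, can be added to make $P_m$ positive.

### C. Damping Allocations

The eigenvalues of the linearized system are the zeros of $\det P(s)$, where $P(s)=s^2M+sD+L$ [1, Lemma 1].

**Definition 1.** An allocation $D\ge0$ is *admissible* if $\det P$ has no zero in $\mathbb C_+$. It is *stabilizing* if $0$ is a simple zero of $\det P$ and all other zeros have negative real part.

A stabilizing allocation makes the EP asymptotically stable modulo a common shift of the angles. An allocation that is not admissible makes it unstable. Put

$$c_i=\sqrt{2M_iL_{ii}},\qquad \mathcal E=\frac{\inf\{\|D\|_1: D\text{ is stabilizing}\}}{\|c\|_1}.$$

Condition (C) reads $D\ge c$, so $\mathcal E\le1$. The fraction of damping that the best possible method can save is $1-\mathcal E$. Lossless networks have $\mathcal E=0$.

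## III. Limits of the Matrix Pencil

Our proofs pass through idealized systems with one-way arcs and massless nodes. A *pair* $(M,L)$ consists of a nonzero diagonal matrix $M\ge0$ and the Laplacian $L$ of a strongly connected weighted digraph. Definition 1 and the vector $c$ extend to pairs.

We use Hurwitz's theorem [11]: on a domain, a locally uniform limit of zero-free holomorphic functions is either zero-free or identically zero.

**Lemma 1.** *For every pair and every $D\ge0$:*

*(i) $\det P$ is not identically zero.*

*(ii) If all $D_i>0$, then $0$ is a simple zero of $\det P$.*

*(iii) If $(M,L,D)$ is a limit of pairs with admissible allocations, then $D$ is admissible.*

*Proof.* The matrix $P(1)$ is irreducible and diagonally dominant, strictly so in at least one row. Hence it is nonsingular, which gives (i). By the matrix-tree theorem, $\operatorname{adj}L=\mathbf 1p^\top$ with $p>0$. Thus $(\det P)'(0)=\sum_ip_iD_i$, which gives (ii). Part (iii) follows from (i) and Hurwitz's theorem. ∎

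The next lemma is a form of the familiar aggregation of tightly coupled areas [12]. Partition the $n$ nodes into $b$ blocks. Let $L_0$ be block diagonal, each block being the Laplacian of a strongly connected digraph (zero for a singleton). Let the columns of $U$ be the indicator vectors of the blocks. Let the columns of $\tilde U$ be positive left null vectors of the blocks, padded with zeros.

**Lemma 2.** *If $Q_K(s)\to Q(s)$ locally uniformly as $K\to\infty$, then, locally uniformly,*

$$K^{b-n}\det\big(KL_0+Q_K(s)\big)\to\kappa\det\big(\tilde U^\top Q(s)U\big)$$

*for a constant $\kappa\neq0$.*

*Proof.* Complete $U$ and $\tilde U$ to invertible matrices $[U,U']$ and $[\tilde U,\tilde U']$. Since $L_0U=0$, $\tilde U^\top L_0=0$, and $L_0$ has rank $n-b$, the matrix $\tilde U'^\top L_0U'$ is invertible. Divide the last $n-b$ rows of $[\tilde U,\tilde U']^\top(KL_0+Q_K)[U,U']$ by $K$. The result tends to a block triangular matrix with diagonal blocks $\tilde U^\top QU$ and $\tilde U'^\top L_0U'$. ∎

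## IV. How Much Damping Can Be Saved

### A. A Converse to the Certificate

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a network with unit voltages, $0\le R/X\le\varepsilon$ on every line, and all $\delta_i^*\in[0,\varepsilon]$, such that every admissible allocation satisfies*

$$\sum_i\Big(\sqrt{2M_iL_{ii}}-D_i\Big)_+\le\varepsilon\sum_iD_i. \tag{2}$$

*In particular, $\mathcal E\ge1/(1+\varepsilon)$.*

The proof is given in Appendix A.

**Remark 1.** Under any positive bounds on $R/X$ and on the angle differences, the supremum of $\mathcal E$ is therefore $1$, whereas it is $0$ without losses. Inequality (2) also constrains where the damping goes. If $D$ is admissible and $\|D\|_1\le B\|c\|_1$, then the generators with $D_i\le(1-\sqrt\varepsilon)c_i$ account for at most a fraction $B\sqrt\varepsilon$ of $\|c\|_1$.

The networks of Theorem 1 are very large, and their inertias and admittances vary widely. The next result shows that a wide range of time scales is needed. Let

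$$\mu_i=M_i/L_{ii},\qquad \mu=\min_i\mu_i,\qquad H=\max_i\mu_i/\mu.$$

**Proposition 1.** *Give the generators of a network arbitrary signs $\chi_i=\pm1$, and let $\lambda_i=\sum_{j:\chi_j\ne\chi_i}w_{ij}/L_{ii}$. Every $D\ge0$ with*

$$D_i^2\ge2M_iL_{ii}+\sqrt2\,\chi_i\lambda_i\mu L_{ii}^2\qquad\text{for all }i \tag{3}$$

*is stabilizing. Consequently, every network satisfies $\mathcal E\le1-1/(64H^2)$.*

The proof is given in Appendix B. Equal signs recover (C). With mixed signs, a generator may violate (C) if its neighbors make up for it.

### B. Plants of Identical Units

**Definition 2.** A network is *made of plants* if its generators are partitioned into sets, called plants, such that $M_i$ depends only on the plant of $i$, and $w_{ij}$ ($i\ne j$) depends only on the plants of $i$ and $j$.

This describes identical, identically connected units at the same operating point. Different plants and their interconnection are arbitrary.

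**Theorem 2.** *Let $\varepsilon>0$.*

*(a) There is $k_0=k_0(\varepsilon)$ such that every network made of plants of at least $k_0$ units has a stabilizing allocation with*

$$\|D\|_1\le\Big(\frac{2\sqrt2}{\pi}+\varepsilon\Big)\|c\|_1.$$

*Each plant computes its part from its own size, inertia, $L_{ii}$, and internal arc weight.*

*(b) For every $k\ge1$ there is a ring of plants of $k$ units, with identical generators and identical lines, on which every admissible allocation satisfies*

$$\|D\|_1\ge\Big(\frac{2\sqrt2}{\pi}-\varepsilon\Big)\|c\|_1.$$

*Its lines have $R/X$ slightly below $1$ and angle differences $\pi/4$.*

The proof is given in Appendix C.

**Remark 2.** At equality in (C), the normalized polynomial of a generator is $s^2+\sqrt2s+1$, the Butterworth polynomial of order two [13]. The rule in (a) makes a whole plant imitate a root of a Butterworth filter of high order. As the order grows, the mean damping coefficient of the quadratic factors of that filter falls from $\sqrt2$ to $4/\pi$.

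## V. Illustrative Examples

*Bipartite grids.* Suppose $H=1$ and the grid is bipartite. Give the two sides opposite signs, so that $\lambda_i=1$. Then (3) allows $D_i=c_i\sqrt{1\pm1/\sqrt2}$. Averaging over the two choices of signs gives $\mathcal E\le\cos(\pi/8)\approx0.924$.

*One-way rings.* Consider the pair formed by a one-way ring of $q$ nodes with unit inertias and weights. Equal damping requires a fraction $\cos(\pi/q)$ of $\|c\|_1$, which tends to $1$. If $\nu$ divides $q$, one can instead repeat the values $2\sin\frac{(2l-1)\pi}{4\nu}$, $l=1,\dots,\nu$, around the ring. The squared loop gain at frequency $\omega\neq0$ is then $(1+\omega^{4\nu})^{-q/\nu}<1$, so this allocation is stabilizing. Its cost is as follows.

| $\nu$ | 1 | 2 | 4 | 8 | $\to\infty$ |
|---|---|---|---|---|---|
| Fraction of the certified total | 1 | 0.9239 | 0.9061 | 0.9018 | 0.9003 |

The proof of Theorem 2(b) shows that no allocation beats the last value as $q\to\infty$.

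## VI. Conclusions and Outlook

Measured by total damping, condition (C) is optimal in the worst case, even among nearly lossless networks with nearly equal angles. A guaranteed saving requires further structure. A bounded spread of time scales gives a positive saving, and large plants of identical units give exactly $1-2\sqrt2/\pi$ in the limit.

We have not determined the worst case for a given spread $H$. For $H=1$, Theorem 2(b) and Proposition 1 place the supremum of $\mathcal E$ between $2\sqrt2/\pi$ and $63/64$. It would also be useful to know how few generators suffice in Theorem 1.

## Appendix A: Proof of Theorem 1

Fix $\varepsilon\in(0,1)$. For any pair, define

$$\Phi(D)=\sum_i\big[(c_i-D_i)_+-\varepsilon D_i\big]\le\|c\|_1-\varepsilon\|D\|_1. \tag{4}$$

In particular, the allocations with $\Phi\ge0$ form a bounded set.

We construct a network with $R/X\le\varepsilon$, angles in $[0,\varepsilon]$, $\|c\|_1>1/\varepsilon$, and $\Phi<1$ on all admissible allocations. This suffices. Indeed, $\Delta=\sum_i(c_i-D_i)_+$ then satisfies

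$$\Delta<\varepsilon(\|c\|_1+\|D\|_1)\le\varepsilon(\Delta+2\|D\|_1),$$

and running the construction with $\varepsilon/3$ gives (2).

The idea is that a fast stable subnetwork looks, from a slow time scale, like a massless node that must carry damping. Many such nodes form a long delay with little attenuation. This delay forces one further, slower generator to nearly obey (C). We proceed in four steps.

**Step 1: A ring that forces one generator.** For $\rho\in(0,1)$, $W>0$, and $2\le h<N$, put $\sigma=\rho(1-\rho)$. Define a pair on the nodes $0,1,\dots,N$, with $N+1$ identified with $1$, by

$$w_{l,l+1}=\begin{cases}W,&1\le l\le h,\\ W+\sigma,&h<l\le N,\end{cases}\qquad w_{10}=w_{01}=\rho,\qquad w_{0,h+1}=1-\rho.$$

Node $0$ has inertia $1$, so $c_0=\sqrt2$, and the other nodes are massless. The vector $(\rho,1,\dots,1)$ is a left null vector of the Laplacian. Write an allocation as $(d,t_1,\dots,t_N)$.

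**Lemma 3.** *Given $0<d_*<\sqrt2$ and $S\ge1$, there are $\rho$, $W$, and $T_1>0$ with the following property. For every $T_2\ge T_1$ there is $T_3$ such that, for all $h$ and $N$, no allocation with*

$$d\le d_*,\qquad\sum_{l=1}^Nt_l^2\le S,\qquad T_1\le\sum_{l=2}^ht_l\le T_2,\qquad\sum_{l=h+1}^Nt_l\ge T_3 \tag{5}$$

*is admissible.*

*Proof.* Put $g(s)=1/(s^2+ds+1)$ and

$$A=\prod_{l=2}^h\Big(1+\frac{t_ls}{W}\Big),\qquad B=\prod_{l=h+1}^N\Big(1+\frac{t_ls}{W+\sigma}\Big),\qquad\Gamma=\frac{W/A+\sigma g}{W+\rho+t_1s-\rho^2g}.$$

Let $s\in\mathbb C_+$ and set $v_{h+1}=1$. Rows $0,2,\dots,N$ of $P(s)v=0$ determine $v$, with $v_2=1/A$, $v_1=B$, and $v_0=g(\rho B+1-\rho)$. Row $1$ holds if $\Gamma=B$. It therefore suffices to solve $\Gamma/B=1$ in $\mathbb C_+$.

Choose $\omega_0\in(0,1/4]$ with $4\omega_0^2<2-d_*^2$, and let $I=[\omega_0,2\omega_0]$. Since

$$|g(\mathrm j\omega)|^{-2}=1-(2-d^2)\omega^2+\omega^4,$$

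there is $g_0>1$ such that $g_0\le|g(\mathrm j\omega)|\le4/3$ for all $\omega\in I$ and $0\le d\le d_*$. Also $\arg g(\mathrm j\omega)\in(-\pi/2,0]$ there. Fix $\rho>0$ with $(1-\rho)g_0>1$. Then $\rho<1/4$ and $\kappa:=\sigma g_0-\rho>0$.

Take $W\ge\sqrt S$ and $T_1=6\pi W/\omega_0$. On $I$,

$$\frac{d}{d\omega}\arg A(\mathrm j\omega)=\sum_{l=2}^h\frac{t_l/W}{1+t_l^2\omega^2/W^2}\ge\frac{T_1}{2W}.$$

So $\arg A$ grows by at least $3\pi$ on $I$, and $Ag$ is real and positive at $\mathrm j\omega_*$ for some $\omega_*\in I$. At this point:

- the two terms in the numerator of $\Gamma$ have the same argument;
- $1\le|A|,|B|\le e^{S/(8W^2)}$;
- the denominator of $\Gamma$ has real part in $[W,W+\rho]$ and imaginary part of modulus at most $2\sqrt S$.

Hence

$$\Big|\frac{\Gamma}{B}(\mathrm j\omega_*)\Big|\ge\gamma_0:=\frac{We^{-S/(8W^2)}+\rho+\kappa}{e^{S/(8W^2)}\sqrt{(W+\rho)^2+4S}}=1+\frac\kappa W+O(W^{-2}).$$

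Fix $W$ so large that $\gamma_0>1$.

Suppose that for some $T_2$ no $T_3$ works. Put $\tau_l=t_l/(W+\sigma)$. Then there is a sequence of rings with admissible allocations that satisfy the first three conditions of (5) and have $\Theta=\sum_{l>h}\tau_l\to\infty$.

Let $s=\mathrm j\omega_*+\zeta/\Theta$, with $\zeta$ in a fixed disc. The numbers $d$, $t_1$, and $\sum_{l=2}^ht_l$ are bounded, and the denominators in $g$ and $\Gamma$ are bounded away from zero at $\mathrm j\omega_*$. Thus $\Gamma(s)=\Gamma(\mathrm j\omega_*)+O(1/\Theta)$. Since $\sum\tau_l^2\le1$, we also have

$$\log\frac{B(s)}{B(\mathrm j\omega_*)}=\sum_{l>h}\log\Big(1+\frac{\tau_l\zeta}{\Theta(1+\mathrm j\tau_l\omega_*)}\Big)=\zeta+O(1/\Theta).$$

Along a subsequence, $\Gamma/B$ therefore converges locally uniformly to $\gamma e^{-\zeta}$, where $|\gamma|\ge\gamma_0$. The limit equals $1$ at a point with $\operatorname{Re}\zeta=\log|\gamma|>0$. By Hurwitz's theorem, $\Gamma/B=1$ eventually has a solution in $\mathbb C_+$, a contradiction. ∎

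**Step 2: Skeletons.** Call a node of a pair a *machine* if its inertia is positive and a *junction* otherwise. A *skeleton* is a pair, with nodes of both kinds, such that:

- no arc joins two machines;
- $w_{ki}\le w_{ik}$ for every machine $i$ and junction $k$;
- $L$ has a positive left null vector $p$ that equals $1$ at every junction.

At a machine, $p_iL_{ii}=\sum_kw_{ki}\le L_{ii}$. Thus $p^\top D\le\|D\|_1$ for every allocation. Multiplying $(M,L)$ by a positive number multiplies $c$ and the admissible set by that number and leaves $p$ unchanged.

For a first skeleton, take a one-way triangle of junctions, and attach one machine to each junction by arcs in both directions. Let all weights and all machine inertias be $1$, so that $p=\mathbf 1$ and $\|c\|_1=3\sqrt2$.

The allocation $D=0$ is not admissible for this skeleton. To see this, let $\xi=e^{2\pi\mathrm j/3}$, and put $\xi^l$ on junction $l$ and $\xi^l/(1+s^2)$ on its machine. This is a null vector of $P(s)$ when $1/(1+s^2)=2-\xi$. That equation gives a nonreal $s^2$, so it has a root in $\mathbb C_+$.

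The admissible set is closed by Lemma 1, so $p^\top D$ is bounded away from zero on it. After scaling by $1/5$ we have $\|c\|_1<1$, and for some $\beta>0$,

$$\Phi(D)<1\quad\text{and}\quad p^\top D>\beta\qquad\text{for all admissible }D. \tag{6}$$

Fix this $\beta$, and call a skeleton *good* if it satisfies (6).

**Step 3: There is a good skeleton with $\|c\|_1>1/\varepsilon$.** We first choose constants, in this order:

1. Apply Lemma 3 with $d_*=\sqrt2/(1+\varepsilon)$ and $S=5/\varepsilon^2$ to obtain $\rho$, $W$, and $T_1$.
2. Choose a positive integer $n_1\ge T_1/\beta$, and put $T_2=\max\{T_1,\ n_1/\varepsilon^2+\sqrt2/\varepsilon\}$.
3. Take the corresponding $T_3$ and a positive integer $n_2\ge T_3/\beta$.
4. Put $a=1/\nu$, $h=n_1\nu+1$, and $N=h+n_2\nu$, with the integer $\nu$ so large that $Na^2\le\varepsilon^2/2$.

These constants depend only on $\varepsilon$ and $\beta$. We show that a good skeleton $(M,L)$ with $C:=\|c\|_1\le1/\varepsilon$ yields a good skeleton with total $C+\sqrt2/(Na)$. Finitely many repetitions then complete the step.

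Take $N$ copies of $(aM/K,\,aKL)$ and select one junction in each. Use these junctions as the nodes $1,\dots,N$ of the ring of Step 1, adding its arcs and its machine $0$. The result is a skeleton. Its left null vector $p'$ equals $p$ on each copy and $\rho$ at node $0$. Its vector $c'$ equals $ac$ on each copy and $\sqrt2$ at node $0$. Neither vector depends on $K$, and hence neither does its function $\Phi'$.

We claim that, for large $K$, all its admissible allocations satisfy

$$\Phi'(D)<Na\qquad\text{and}\qquad p'^\top D>Na\beta. \tag{7}$$

Scaling by $1/(Na)$ then gives the required good skeleton.

Suppose instead that admissible allocations violate (7) along a sequence $K\to\infty$. They are bounded, by (4) and because $p'>0$. A subsequence converges to some $D=(d,D^{(1)},\dots,D^{(N)})$ that also violates (7). We examine the pencils $P_K$ on two time scales.

*Fast scale.* In $P_K(Ks)$, divide row $0$ by $K^2$ and the other rows by $aK$. The determinant converges to

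$$s^2\prod_{l=1}^N\det\big(s^2M+sD^{(l)}/a+L\big).$$

By Lemma 1(i) and Hurwitz's theorem, each $D^{(l)}/a$ is admissible for $(M,L)$. So (6) gives

$$\Phi_l:=a\,\Phi(D^{(l)}/a)<a,\qquad t_l:=p^\top D^{(l)}>a\beta.$$

*Slow scale.* Apply Lemma 2 to $P_K(s)$, with the copies and $\{0\}$ as blocks, weighted by $p$ and $1$ respectively. The limit pencil is that of the ring with allocation $(d,t_1,\dots,t_N)$. This allocation is therefore admissible.

Since $t_l>a\beta$, the second inequality in (7) holds, so the first must fail. With $e_l=(a-\Phi_l)/\varepsilon>0$, this means

$$(\sqrt2-d)_+-\varepsilon d\ \ge\ \varepsilon\sum_le_l>0.$$

Hence $d<d_*$ and $\sum_le_l\le\sqrt2/\varepsilon$. By (4), $\Phi_l\le a/\varepsilon-\varepsilon t_l$, and so

$$a\beta<t_l\le a/\varepsilon^2+e_l.$$

It follows that

$$\sum_lt_l^2\le\frac{2Na^2}{\varepsilon^4}+\frac4{\varepsilon^2}\le S,\qquad T_1\le\sum_{l=2}^ht_l\le T_2,\qquad\sum_{l>h}t_l\ge T_3.$$

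This contradicts Lemma 3 and proves the claim.

**Step 4: Realization with small losses.** Let $(M,L)$ be the good skeleton of Step 3. Put $\alpha=\arctan\varepsilon\le\varepsilon$ and $r=\cos2\alpha\in(0,1)$.

Keep each machine, with its inertia and with angle $0$. Replace each junction by a path of generators numbered $0,\dots,2m$, each of inertia $K^{-2}$. Even positions have angle $0$, and odd positions have angle $\alpha$. All lines of the path have admittance magnitude $K$. The lines $(2l,2l+1)$ have $R/X=\varepsilon$, and the others are lossless.

By (1), the arc $2l\to2l+1$ has weight $Kr$ and its reverse has weight $K$. The lossless lines have equal weights in both directions. The Laplacian of the path thus has the left null vector

$$(1,r,r,r^2,r^2,\dots,r^m,r^m). \tag{8}$$

Call position $0$ the *head* and position $2m$ the *tail*. Add the following lossless lines, omitting those of zero admittance:

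- For each arc $(k,k')$ between junctions, join the head of $k$ to the tail of $k'$ with admittance $w_{kk'}$.
- For each machine $i$ and junction $k$, join $i$ to the head of $k$ with admittance $w_{ki}$, and to the tail of $k$ with admittance $w_{ik}-w_{ki}$.

The result is a connected network with positive weights and with the required $R/X$ ratios and angles. Each machine keeps its value of $c_i$, so the total exceeds $1/\varepsilon$. Each path generator has $c_i=O(K^{-1/2})$.

Let $K\to\infty$, and aggregate the paths by Lemma 2 with the weights (8). We obtain a pair $(M,L^{(m)})$ with

$$w^{(m)}_{ik}=w_{ik},\qquad w^{(m)}_{ki}=w_{ki}+r^m(w_{ik}-w_{ki}),\qquad w^{(m)}_{kk'}=w_{kk'}+r^mw_{k'k}.$$

It has the same vector $c$ as $(M,L)$, and $L^{(m)}\to L$ as $m\to\infty$. By (4), (6), and Lemma 1(iii), we can fix $m$ such that $\Phi<1$ on all admissible allocations of $(M,L^{(m)})$.

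Finally, suppose that the network has admissible allocations with $\Phi\ge1$ along a sequence $K\to\infty$. By (4), a subsequence converges. Aggregate its limit with the weights (8). By Lemma 2 and Hurwitz's theorem, the result is admissible for $(M,L^{(m)})$. The weights (8) are at most $1$, so aggregation does not increase the total damping, and the result still has $\Phi\ge1$. This contradicts the choice of $m$. Any sufficiently large $K$ therefore gives the required network. ∎

## Appendix B: Proof of Proposition 1

**Step 1: Stability.** Condition (3) implies $D_i>0$, so $0$ is a simple zero of $\det P$ by Lemma 1. Suppose that $P(\mathrm j\omega)v=0$ with $\omega\ne0$ and $v\neq0$. Put $z_i=[P(\mathrm j\omega)]_{ii}/L_{ii}$, $x=\mu\omega^2$, and $R_{\pm1}=1\pm\sqrt2x+x^2>0$. By (3),

$$|z_i|^2\ge1+\sqrt2\chi_i\lambda_ix+x^2>1-\lambda_i+\lambda_iR_{\chi_i}.$$

Choose $i$ to maximize $|v_i|^2\sqrt{R_{\chi_i}}$. Row $i$ and the Cauchy–Schwarz inequality give

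$$|z_i|^2\le\sum_{j\neq i}\frac{w_{ij}}{L_{ii}}\frac{|v_j|^2}{|v_i|^2}\le1-\lambda_i+\lambda_i\sqrt{R_{\chi_i}/R_{-\chi_i}}\le1-\lambda_i+\lambda_iR_{\chi_i},$$

because $R_1R_{-1}=1+x^4\ge1$. This is a contradiction.

Now increase all $D_i$ continuously until (C) holds. Condition (3) persists, so no zero crosses the imaginary axis. The final allocation is stabilizing by [1, Theorem 1], and hence so is $D$.

**Step 2: Cost.** Take equality in (3), with independent uniform signs. The conditional mean of $\lambda_i$ given $\chi_i$ is $1/2$. With $\xi_i=\mu/(2\sqrt2\mu_i)$, Jensen's inequality yields

$$\frac{\mathbb E D_i}{c_i}\le\frac{\sqrt{1+\xi_i}+\sqrt{1-\xi_i}}2\le1-\frac{\xi_i^2}8\le1-\frac1{64H^2}.$$

Some choice of signs has total damping at most its mean. ∎

## Appendix C: Proof of Theorem 2

Steps 1–3 prove (a), and Steps 4–5 prove (b).

**Step 1: A distribution of damping coefficients.** Fix an integer $\nu\ge2$ and $\eta\in(0,1]$. Let $b_l=2\sin\frac{(2l-1)\pi}{4\nu}$ for $l=1,\dots,\nu$. The Butterworth polynomial $\prod_l(s^2+b_ls+1)$ has squared modulus $1+\omega^{4\nu}$ at $s=\mathrm j\omega$ [13].

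With $u=s+1/s$, we have $s^2+bs+1=s(u+b)$. If $s=\mathrm j\omega$ with $\omega>0$, then $u=\mathrm jy$ with $y=\omega-1/\omega$. Therefore

$$G:=\prod_l(y^2+b_l^2)^{1/\nu}>\omega^{-2}. \tag{9}$$

We convert this geometric mean into an arithmetic mean by a classical identity for Dirichlet averages [14]. Let $\gamma_1,\dots,\gamma_\nu$ be independent Gamma variables with shape $1/\nu$ and scale $1$. Their sum is a standard exponential variable, independent of the ratios $\xi_l=\gamma_l/\sum_j\gamma_j$. Computing $\mathbb E\exp(-\sum_l\gamma_l(x_l-1))$ in two ways gives

$$\mathbb E\Big(\sum_l\xi_lx_l\Big)^{-1}=\prod_lx_l^{-1/\nu}\qquad(\operatorname{Re}x_l>0).$$

Let $Z=\eta+\sum_l\xi_lb_l$. It has a continuous distribution on $[\eta,\eta+2]$, with mean

$$\bar d=\eta+\frac1{\nu\sin(\pi/(4\nu))}.$$

The geometric mean is superadditive, and $G+\eta^2\le y^2+5$. Hence

$$\Big|\mathbb E\frac1{\mathrm jy+Z}\Big|\le(G+\eta^2)^{-1/2}\le G^{-1/2}-\frac{\eta^2}{2(y^2+5)^{3/2}}. \tag{10}$$

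**Step 2: Finitely many units.** Let $k\ge23\eta^{-5}$. Cut $[\eta,\eta+2]$ into $k$ intervals of probability $1/k$, and let $d_1,\dots,d_k$ be the conditional means of $Z$ on them. Their average is $\bar d$.

Let $Z'$ equal $d_i$ when $Z$ lies in the $i$th interval. The variance on an interval is at most a quarter of its squared length, so $\mathbb E(Z-Z')^2\le1/k$. In the identity

$$\frac1{u+Z}=\frac1{u+Z'}-\frac{Z-Z'}{(u+Z')^2}+\frac{(Z-Z')^2}{(u+Z)(u+Z')^2},$$

the middle term has mean zero. At $u=\mathrm jy$, the mean of the last term has modulus at most $k^{-1}(y^2+\eta^2)^{-3/2}$. Since $23>2\cdot5^{3/2}$, this does not exceed the margin in (10). By (9), the function

$$F(s)=\frac1k\sum_{i=1}^k\frac1{s^2+d_is+1}$$

satisfies $|F(\mathrm j\omega)|\le\omega^{-1}G^{-1/2}<1$ for $\omega>0$. By symmetry and the maximum principle, $|F(s)|<1$ whenever $\operatorname{Re}s\ge0$ and $s\neq0$.

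**Step 3: The local rule.** Let $k_0\ge23\eta^{-5}$. Consider a plant with $k\ge k_0$ units and internal arc weight $b\ge0$, and put $\ell=L_{ii}+b$. Since $L_{ii}\ge(k-1)b$, we have $\ell\le L_{ii}k_0/(k_0-1)$. Assign

$$D_i=d_i\sqrt{M_i\ell}.$$

Suppose that $P(s)v=0$ with $\operatorname{Re}s\ge0$ and $s\ne0$. Adding $bv_i$ to both sides of row $i$ gives

$$(M_is^2+D_is+\ell)v_i=\ell\,\psi.$$

Here $\psi$ is a convex combination of the plant averages of $v$, and it is the same for all units of the plant. The average of $v$ over this plant is therefore $F(s\sqrt{M_i/\ell})\,\psi$.

Apply this to a plant whose average has the largest modulus. Since $|F|<1$, all averages vanish, and then $v=0$. By Lemma 1(ii), $D$ is stabilizing. Moreover,

$$\frac{\|D\|_1}{\|c\|_1}\le\frac{\bar d}{\sqrt2}\sqrt{\frac{k_0}{k_0-1}}.$$

Taking $\nu$ large, $\eta$ small, and then $k_0$ large proves (a).

**Step 4: A ring with bounded loop gain.** Take $q$ plants of $k$ units with unit inertia, where $8$ divides $q$. Give plant $l$ the angle $-l\pi/4$. Join each of its units to each unit of plant $l+1$ (modulo $q$) by a line of admittance magnitude $1/k$ and $R/X=\tan\alpha$, where $0<\alpha<\pi/4$.

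By (1), the forward and backward weights are $\cos(\alpha\mp\pi/4)/k>0$. As $\alpha\uparrow\pi/4$, the network tends to a one-way ring with all $c_i=\sqrt2$. By compactness and Lemma 1(iii), it suffices to show the following: for large $q$, every admissible allocation of this one-way ring has mean $\bar D>4/\pi-\varepsilon$.

For such an allocation, put

$$f_l(u)=\frac1k\sum_{i\in\text{plant }l}\frac1{u+D_i},\qquad\Pi(s)=\prod_{l=1}^q\frac{f_l(s+1/s)}s.$$

The function $\Pi$ is holomorphic on $\mathbb C_+$. It omits $0$, because $\operatorname{Re}f_l(u)>0$ when $\operatorname{Re}u>0$. It also omits $1$. Indeed, if $\Pi(s)=1$, then the equations $v_i=\bar v_{l+1}/(s^2+D_is+1)$, for $i$ in plant $l$ and with $\bar v_l$ the plant averages, have a nonzero solution. That solution is a null vector of $P(s)$. Finally, $|\Pi(1)|\le1$.

Schottky's theorem [11] states that the holomorphic maps $\mathbb C_+\to\mathbb C\setminus\{0,1\}$ of modulus at most $1$ at $s=1$ are uniformly bounded on each compact subset of $\mathbb C_+$. Thus $\Pi$ is bounded on compact sets, independently of $q$ and $D$.

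**Step 5: An integral identity.** We use a sum rule of Bode's type [15]. Write

$$f_l(u)=\frac{\prod_{j=1}^{k-1}(u+e_j)}{\prod_i(u+D_i)},$$

where the $-e_j$ are the critical points of the denominator. Then $e_j\ge0$, and $\sum_iD_i-\sum_je_j$ is the mean damping of the plant. Since $\int_0^\infty\log(1+x^2/y^2)\,dy=\pi x$ for $x\ge0$, every $\eta>0$ satisfies

$$\pi(\bar D+\eta)=\int_0^\infty\frac1q\sum_{l=1}^q\log\frac1{y^2|f_l(\eta+\mathrm jy)|^2}\,dy. \tag{11}$$

The integrand is nonnegative, because $|f_l(\eta+\mathrm jy)|\le1/y$.

For $y>0$, let $s_\eta(y)$ be the solution of $s+1/s=\eta+\mathrm jy$ with $|s|<1$. It lies in $\mathbb C_+$. The integrand of (11) equals

$$-2\log\big(y|s_\eta(y)|\big)-\frac2q\log|\Pi(s_\eta(y))|.$$

Restrict the integral to $[1/T,T]$, where $T>1$, and use Step 4. We obtain

$$\pi(\bar D+\eta)\ge-2\int_{1/T}^T\log\big(y|s_\eta(y)|\big)\,dy-\frac{\Lambda(\eta,T)}q,$$

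with $\Lambda$ independent of $q$ and $D$.

As $\eta\to0$, $|s_\eta(y)|$ converges uniformly on $[1/T,T]$ to the number $\omega\in(0,1)$ with $y=1/\omega-\omega$. Since $y\omega=1-\omega^2$, integration by parts gives

$$-2\int_0^\infty\log(1-\omega^2)\,dy=\int_0^1y\,\frac{4\omega}{1-\omega^2}\,d\omega=4.$$

Choosing $T$ large, then $\eta$ small, and then $q$ large yields $\bar D>4/\pi-\varepsilon$. ∎
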